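# A Corrected Hybrid Feedback Scheme and Capacity Results for the Broadcast Channel with Mutual Secrecy Requirement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-receiver discrete memoryless broadcast channel with mutual secrecy requirement (BC-MSR) and noiseless feedback from both receivers. Dai, Yu and Ma stated a hybrid inner bound for this model, in which feedback supplies both keys and update information. We show that their region is not achievable in general, and we prove a new hybrid inner bound under strong secrecy. The new bound contains their secret key based bound and the key generation bound of Bassi, Piantanida and Shamai. On an explicit channel it also reaches a rate pair outside the closed convex hull of the claimed hybrid region. It yields a multi-letter description of the secrecy capacity region, and a sufficient condition for secrecy to cost no rate. With matching converses, it gives the secrecy capacity region of three classes: Dueck-type channels with an arbitrary noise law, state-dependent deterministic channels that have the state at both receivers and satisfy a proportionality condition, and physically degraded channels.

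## I. Introduction

Secure transmission over noisy channels goes back to Wyner [2] and to Csiszár and Körner [3]. Liu et al. [4] studied the broadcast channel in which each receiver must remain ignorant of the other's message. For the wiretap channel with output feedback, Ahlswede and Cai [5] extracted a key from the fed-back symbols. Bassi, Piantanida and Shamai [6] extended this method to generalized feedback. For two confidential messages, Czap et al. [7] found the capacity region of the erasure channel with independent erasures and public state feedback. Yang et al. [8] found the secure degrees of freedom of Gaussian MIMO channels with delayed state information.

Feedback also helps when there is no secrecy constraint, as Dueck [9] showed. Shayevitz and Wigger [10] send compressed update information about the preceding block. Venkataramanan and Pradhan [11] correlate consecutive blocks through a stationary Markov kernel.

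Dai, Yu and Ma [1] combined the schemes of [5] and [10] for the BC-MSR. Their main result is a hybrid inner bound [1, Theorem 2]. (We refer throughout to the arXiv version.) Its secrecy constraints credit a receiver with its update information, but do not charge for what the delivery of that information reveals. As a result, the theorem is false.

This paper makes the following contributions.

- Theorem 1 is a hybrid inner bound that accounts for this leakage and holds under strong secrecy. It contains the secret key based bound [1, Theorem 3] and the bound [6, Theorem 1] for the present model. It can double the sum rate of the former.
- Theorem 2 describes the secrecy capacity region through the output entropies of ordinary feedback codes. It also shows that weak and strong secrecy give the same region.
- Theorems 4, 6 and 7 determine the secrecy capacity region of three classes of channels. The first settles the Dueck-type example of [1] for every noise law. The second extends the region of [7], for honest receivers, to correlated erasures and to a class of finite-field fading channels.
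- Theorem 5 gives a channel on which Theorem 1 is optimal and achieves a rate pair beyond even the region claimed in [1].

The proof of Theorem 1 uses the random binning method of Yassaee, Aref and Gohari [13]. The keys follow [5], the update layers follow [10], and the stationary coupling of blocks follows [11]. A stationary construction with backward decoding also appears in [14], for channels without feedback. The main new ingredient is the secrecy constraint (3.4), together with the argument that proves it across blocks.

Section II collects two lemmas and examines the bounds of [1]. Section III states the general results, and Section IV proves Theorem 1. Section V treats the examples, and Section VI concludes.

## II. Preliminaries

### A. Notations and Basic Lemmas

All alphabets are finite, logarithms are binary, $h$ is the binary entropy function, and $[x]^+=\max\{x,0\}$. The indices $j,k$ always satisfy $\{j,k\}=\{1,2\}$. We write $\tilde Y=(Y_1,Y_2)$, and $r(J)=\sum_{l\in J}r_l$ for a vector $r$. Distances between laws are total variation distances.

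A variable $G$ is *$\delta$-uniform given $Z$* if $P_{GZ}$ is within $\delta$ of the product of the uniform law and $P_Z$. A *hash of rate $r$* maps each length-$N$ sequence independently and uniformly into $\{0,1\}^{Nr}$. Different hashes are drawn independently.

The first lemma is the random binning theorem of [13], with its exponential rate of convergence.

**Lemma 1.** Let $(A_1^N,\dots,A_m^N,Z^N)$ be i.i.d., and hash each $A_l^N$ at rate $r_l$. Suppose that $r(J)<H(A_J|Z)$ whenever $r(J)>0$. Then the tuple of hash values is $\delta$-uniform given $Z^N$, where the mean of $\delta$ over the hashes is exponentially small in $N$.

*Proof.* Discard the hashes of rate zero, and let $r_*$ be the total rate. Fix a small $\eta>0$. Let $\mathcal T$ be the set of $(a,z)$ with $P(a_J|z)\le 2^{-N(H(A_J|Z)-\eta)}$ for all nonempty $J$. Its complement has exponentially small probability.

Fix $z$, and let $p(g)$ be the conditional probability of those $a$ with $(a,z)\in\mathcal T$ that hash to $g$. Its mean is $2^{-Nr_*}P(\mathcal T|z)$. Two tuples that agree exactly in the components $J$ both hash to $g$ with probability $2^{-2Nr_*+Nr(J)}$. Hence
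$$\operatorname{Var}p(g)\le 2^{-2Nr_*}\sum_{J\ne\emptyset}2^{-N(H(A_J|Z)-r(J)-\eta)}.$$
Summing the standard deviations over the $2^{Nr_*}$ values of $g$, and averaging over $z$, proves the claim. ∎

**Lemma 2 (Slepian–Wolf).** Let $(D^N,Z^N)$ be i.i.d., and let $C$ be a function of $D$. Hash $C^N$ at rate $b_0$ and $D^N$ at rate $b$. If $b>H(D|C,Z)$ and $b_0+b>H(D|Z)$, then $D^N$ can be recovered from $Z^N$ and the two hash values with exponentially small mean error probability.

*Proof.* Use joint typicality decoding. A wrong candidate with the correct $C^N$ matches the hashes with probability $2^{-Nb}$. Any other wrong candidate does so with probability $2^{-N(b_0+b)}$. Apply the union bound. ∎

### B. Earlier Feedback Bounds for the BC-MSR

Put $S^\circ=(Q,U_1,U_2,\tilde Y)$, and consider laws of the form
$$P(q,u_1,u_2)\,P(x|u_1,u_2)\,P(y_1,y_2|x)\,P(v_0,v_1,v_2|s^\circ).$$
Let $\mu=\min_j I(Q;Y_j,V_j)$ and $\iota_j=I(U_j;Y_j,V_j|Q)$. The hybrid region $\mathcal R_{\rm hyb}$ of [1, Theorem 2] consists of the nonnegative pairs that satisfy, for some such law and both $j$,
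$$R_j\le\min\Big\{\iota_j,\ [\iota_j-I(U_1;U_2|Q)-I(U_j;Y_k,V_k|Q,U_k)]^++H(Y_j|Q,U_1,U_2,Y_k,V_k)\Big\},\tag{2.1}$$
$$R_j\le\mu+\iota_j-I(V_0,V_j;S^\circ|Y_j),\tag{2.2}$$
$$R_1+R_2\le\mu+\iota_1+\iota_2-I(U_1;U_2|Q)-\sum_jI(V_j;S^\circ|Y_j,V_0)-\max_jI(V_0;S^\circ|Y_j).\tag{2.3}$$
Taking $V_0,V_1,V_2$ constant gives the secret key based region $\mathcal R_{\rm key}$ of [1, Theorem 3].

**Proposition 1.** Deleting (2.1) does not change $\mathcal R_{\rm hyb}$. Consequently, $\mathcal R_{\rm hyb}$ is not in general an inner bound on the secrecy capacity region.

*Proof.* Let $A_1,A_2$ be independent of each other and of everything else. Replace $U_j$ by $(U_j,A_j)$ and $V_j$ by $(V_j,A_j)$. Each of $\iota_j$, $I(V_0,V_j;S^\circ|Y_j)$ and $I(V_j;S^\circ|Y_j,V_0)$ grows by $H(A_j)$, and no other term changes. Thus (2.2) and (2.3) are unchanged, while the right side of (2.1) can be made arbitrarily large.

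Now let $Y_1=Y_2=X$ be binary. Take $Q=U_1=U_2=X$ uniform and $V_0,V_1,V_2$ constant. The pair $(1/2,1/2)$ satisfies (2.2) and (2.3), so it lies in $\mathcal R_{\rm hyb}$. But the two receivers see the same sequence, so no positive secrecy rate is achievable. ∎

## III. Problem Formulation and Main Results

The channel $P(y_1,y_2|x)$ is memoryless. The messages $W_j\in\mathcal W_j$ are independent and uniform. The input at time $t$ is
$$X_t=f_t(W_1,W_2,\Omega,Y_1^{t-1},Y_2^{t-1}),$$
where $\Omega$ is the transmitter's private randomness. Receiver $j$ decodes $W_j$ from $Y_j^N$.

As in [1], the secrecy capacity region $\mathcal C_s^f$ is the set of nonnegative pairs $(R_1,R_2)$ such that, for every $\epsilon>0$, some code has both error probabilities at most $\epsilon$ and
$$\tfrac1N\log|\mathcal W_j|\ge R_j-\epsilon,\qquad \tfrac1NH(W_j|Y_k^N)\ge R_j-\epsilon,\qquad j=1,2.$$
Without the equivocation constraints, this defines the feedback capacity region $\mathcal C^f$.

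A pair is *strongly achievable* if some sequence of codes has rates tending to $(R_1,R_2)$, vanishing error probabilities, and $I(W_j;W_k,Y_k^N)\to0$ for both $j$. These pairs form a closed subset of $\mathcal C_s^f$.

To state the inner bound, put $S=(M,Q,U_1,U_2,X,Y_1,Y_2)$ and consider a law
$$P(m)\,P(q,u_1,u_2,x|m)\,P(y_1,y_2|x)\,P(v_0,v_1,v_2,m'|s),\qquad P_{M'}=P_M.\tag{3.1}$$
Here $M$ is a memory that the transmitter carries from one block to the next. Applying the same kernels to $M'$, and continuing in this way, gives a stationary Markov chain. A prime denotes the next step of this chain. Define
$$C=(Q,V_0),\qquad D_j=(C,U_j,V_j),\qquad \hat Y_j=(Y_j,Y_j',D_j'),\qquad E_k=(Y_k,D_k,M,M'),$$
and
$$\begin{aligned}\Lambda_0&=H(Q|M)+H(V_0|S),\\ \Lambda_j&=H(Q,U_j|M)+H(V_0,V_j|S),\\ \Lambda_{12}&=H(Q,U_1,U_2|M)+H(V_0,V_1,V_2|S).\end{aligned}$$

**Theorem 1.** A nonnegative pair $(R_1,R_2)$ is strongly achievable if there are a law (3.1) and numbers $b_0,b_1,b_2\ge0$ such that
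$$b_0\le\Lambda_0,\qquad b_0+b_j+R_j\le\Lambda_j\ \ (j=1,2),\qquad b_0+b_1+b_2+R_1+R_2\le\Lambda_{12},\tag{3.2}$$
and, for each $j$ with $R_j>0$,
$$b_j\ge H(D_j|C,\hat Y_j),\qquad b_0+b_j\ge H(D_j|\hat Y_j),\tag{3.3}$$
$$R_j\le H(Y_j|D_j,E_k)+\big[H(D_j|E_k)-b_j\big]^+.\tag{3.4}$$

*Proof.* See Section IV. ∎

In the scheme, each block carries encrypted messages together with updates about the preceding block. There is a common update of rate $b_0$, and there are private updates of rates $b_1,b_2$. Condition (3.2) lets the transmitter embed these data, and (3.3) lets Receiver $j$ recover $D_j$ by backward decoding. The term $-b_j$ in (3.4) pays for what the private update reveals.

In all applications below, unspecified auxiliary variables are constant. When $M$ is constant, $\hat Y_j$ may be replaced by $Y_j$, and $E_k$ by $(Y_k,D_k)$.

**Corollary 1.** The region of Theorem 1 contains $\mathcal R_{\rm key}$. It also contains $(R,0)$ for every rate $R$ given by [6, Theorem 1] with feedback signal $\tilde Y$.

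*Proof.* See Appendix A. ∎

Applied to blocks of channel uses, Theorem 1 gives the whole secrecy capacity region.

**Theorem 2.** For $R_1,R_2\ge0$, the following statements are equivalent.

(a) $(R_1,R_2)\in\mathcal C_s^f$.

(b) Some sequence of feedback codes, not necessarily secure, has vanishing error probabilities and
$$\liminf\tfrac1N\min\{\log|\mathcal W_j|,\ H(Y_j^N|Y_k^N)\}\ge R_j,\qquad j=1,2.$$

(c) $(R_1,R_2)$ is strongly achievable.

*Proof.* Clearly (c) implies (a). For any code put $b_j=H(W_j|Y_j^N)$. By Fano's inequality, $b_j/N\to0$ when the error probabilities vanish. Since $H(W_j|Y_k^N)\le H(Y_j^N|Y_k^N)+b_j$, (a) implies (b).

Assume (b). Regard one run of a code, with fresh private randomness, as one use of a memoryless channel from $(W_1,W_2)$ to $(Y_1^N,Y_2^N)$. Apply Theorem 1 to this channel with $U_j=W_j$, $b_0=0$ and the above $b_j$. The right side of (3.4) is at least
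$$H(Y_j^N,W_j|Y_k^N,W_k)-b_j\ge H(Y_j^N|Y_k^N)-b_1-b_2.$$
Hence all rates up to $[\min\{\log|\mathcal W_j|,H(Y_j^N|Y_k^N)\}-b_1-b_2]^+$ per run are strongly achievable for the two receivers simultaneously. Dividing by $N$ and passing to the limit gives (c). ∎

**Corollary 2.** Let $\Gamma_j=\max_{P_X}\{H(Y_j)-H(Y_1,Y_2|X)\}$. Every pair in $\mathcal C^f$ with $R_1\ge\Gamma_1$ and $R_2\ge\Gamma_2$ is strongly achievable. In particular, $\mathcal C_s^f=\mathcal C^f$ if $\Gamma_1,\Gamma_2\le0$.

*Proof.* Reliable codes satisfy
$$H(\tilde Y^N)=I(W_1,W_2;\tilde Y^N)+H(\tilde Y^N|W_1,W_2)\ge N(R_1+R_2)-o(N)+\sum_tH(\tilde Y_t|X_t).$$
Subtracting $H(Y_k^N)\le\sum_tH(Y_{k,t})$ gives $H(Y_j^N|Y_k^N)\ge N(R_j+R_k-\Gamma_k)-o(N)$. Now apply Theorem 2. ∎

Two of our capacity results use the following outer bound. Its auxiliary variables are those of El Gamal's feedback converse [19]. The two-sided condition (3.5) lets us carry over the balance between generated and consumed key used in [7].

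**Theorem 3.** If $(R_1,R_2)\in\mathcal C_s^f$, then for every $\delta>0$ there is a law $P(q,u_1,u_2,x)P(y_1,y_2|x)$ such that, for both $j$,
$$|R_j-I(U_j;\tilde Y|Q,U_k)|\le\delta,\tag{3.5}$$
$$R_j\le\min\{I(Q,U_j;Y_j),\ H(Y_j|Q,U_k,Y_k)\}+\delta.\tag{3.6}$$

*Proof.* See Appendix B. ∎

## IV. Proof of Theorem 1

*Choice of rates.* Call Receiver $j$ active if $R_j>0$, and set $b_j=0$ otherwise. Fix a small $\epsilon>0$. If $b_0>0$, decrease it by an amount in $(0,\epsilon)$. For each active $j$, increase $b_j$ by an amount in $(\epsilon,2\epsilon)$ and decrease $R_j$ by an amount in $(3\epsilon,4\epsilon)$. Choose all the new values rational.

Now (3.3) and (3.4) are strict, and so is each inequality in (3.2) whose left side is positive. By closedness, it suffices to achieve the new rates.

Put $r=(b_0,\,b_1+R_1,\,b_2+R_2)$, indexed by $\{0,1,2\}$. With $U_0$ constant, define
$$\varphi(J)=H\big((Q,U_l)_{l\in J}\,|\,M\big),\qquad \psi(J)=H\big((V_0,V_l)_{l\in J}\,|\,S\big).$$
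Both functions are nondecreasing and submodular, and vanish on the empty set. By (3.2), there is $\eta>0$ with $r(J)\le(1-\eta)(\varphi+\psi)(J)$ for all $J$.

The polymatroid $\{x\ge0:x(J)\le(\varphi+\psi)(J)\text{ for all }J\}$ is the Minkowski sum of the polymatroids of $\varphi$ and $\psi$ [15, Ch. 44]. Therefore $r=\alpha+\beta$ with $\alpha,\beta\ge0$ and
$$\alpha(J)<\varphi(J)\ \text{ if }\alpha(J)>0,\qquad\beta(J)<\psi(J)\ \text{ if }\beta(J)>0.\tag{4.1}$$
By perturbing the coordinates in which both are positive, we may take $\alpha,\beta$ rational. Let $N$ run over multiples of all the denominators.

*Code-book generation.* A bar denotes a length-$N$ sequence. For $l=0,1,2$, draw a hash $g_l$ of $(\bar Q,\bar U_l)$ at rate $\alpha_l$, and a hash $\tilde g_l$ of $(\bar V_0,\bar V_l)$ at rate $\beta_l$. Let $G_l\in\{0,1\}^{Nr_l}$ be the concatenation of their values. Also draw:

- a hash $B_0$ of $\bar C$ at rate $b_0$;
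- a hash $B_j$ of $\bar D_j$ at rate $b_j$;
- a hash $K_j$ of $(\bar D_j,\bar Y_j)$ at rate $R_j$.

By Lemmas 1 and 2 and Markov's inequality, we can fix all the hashes so that the following properties hold under the i.i.d. law, with $\delta_N$ exponentially small.

**(P1)** The value of $g=(g_0,g_1,g_2)$ is $\delta_N$-uniform given $\bar M$. The value of $\tilde g=(\tilde g_0,\tilde g_1,\tilde g_2)$ is $\delta_N$-uniform given $\bar S$.

**(P2)** For active $j$, the sequence $\bar D_j$ can be recovered from $(B_0,B_j,\bar Y_j,\bar Y_j',\bar D_j')$ with error probability at most $\delta_N$.

**(P3)** For active $j$, one of the following holds:

- (i) $(B_j,K_j)$ is $\delta_N$-uniform given $\bar E_k$;
- (ii) $K_j$ is $\delta_N$-uniform given $(\bar D_j,\bar E_k)$.

Property (P1) follows from (4.1), and (P2) from (3.3). For (P3), suppose first that $b_j<H(D_j|E_k)$. Then (3.4) reads $b_j+R_j<H(D_j,Y_j|E_k)$, which gives (i). Otherwise (3.4) reads $R_j<H(Y_j|D_j,E_k)$, which gives (ii).

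*Encoding procedure.* There are $n$ blocks of length $N$, followed by a terminal phase. Write $W_j=(W_{j,2},\dots,W_{j,n})$, with $NR_j$ bits in each part. Let $F=(F_{l,i})$, for $0\le l\le2$ and $2\le i\le n$, be independent uniform strings of lengths $Nr_l$. They are known to all parties, and will be fixed at the end of the proof.

In block 1 the transmitter generates all its variables i.i.d. according to (3.1), using the channel and the feedback for $\bar Y_1,\bar Y_2$.

In block $i\ge2$ it sets $\bar M_i=\bar M'_{i-1}$ and computes *target values* $G_{l,i}$ from
$$F_{0,i}=G_{0,i}\oplus B_{0,i-1},\qquad F_{j,i}=G_{j,i}\oplus\big(B_{j,i-1},\ K_{j,i-1}\oplus W_{j,i}\big).\tag{4.2}$$
It then takes two steps.

1. It draws $(\bar Q,\bar U_1,\bar U_2,\bar X)$ from the product law given $\bar M_i$, conditioned on $g$ taking its target value. It transmits $\bar X$.
2. After receiving the feedback, it draws $(\bar V_0,\bar V_1,\bar V_2,\bar M')$ from the product law given $\bar S_i$, conditioned on $\tilde g$ taking its target value.

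If a target value has probability zero, the conditioning on it is omitted.

In the terminal phase, $\bar D_{j,n}$ is sent to each active receiver $j$ with an ordinary channel code, without secrecy. To see that this is possible, consider $m$ steps of the stationary chain. Applying the chain rule forwards for the lower bound, and backwards for the upper bound, gives
$$m\big(\Lambda_j+H(Y_j|X)\big)\le H(D_j^m,Y_j^m)\le mH(Y_j)+H(D_j)+(m-1)H(D_j|\hat Y_j).$$
Letting $m\to\infty$ shows that $I(X;Y_j)\ge\Lambda_j-H(D_j|\hat Y_j)\ge R_j>0$. So the terminal phase can be carried out with exponentially small error probability in $n_0N$ channel uses, where $n_0$ is independent of $n$ and $N$.

*Decoding procedure.* An active Receiver $j$ first obtains $\bar D_{j,n}$. For $i=n,\dots,2$, it proceeds as follows. From $\bar D_{j,i}$ it computes $G_{0,i}$ and $G_{j,i}$. By (4.2), these give $B_{0,i-1}$, $B_{j,i-1}$ and $K_{j,i-1}\oplus W_{j,i}$. It then recovers $\bar D_{j,i-1}$ by (P2), computes $K_{j,i-1}$, and obtains $W_{j,i}$.

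*An ideal experiment.* For the analysis, let the $n$ blocks instead consist of $N$ independent copies of the stationary chain, independent of the messages. Let $G_{l,i}$ be the hash values of block $i$, and *define* $F$ by (4.2). The terminal phase is unchanged.

The ideal block $i$ can be generated in four stages: the value of $g$, then step 1 and the channel, then the value of $\tilde g$, then step 2. The real experiment has the same stages, except that the two hash values are uniform given the messages and all earlier stages. This holds because the $F_{l,i}$ are fresh uniform strings.

In the ideal experiment, the conditional laws of these two values depend only on $\bar M_i$ and $\bar S_i$, respectively. By (P1), each differs from uniform by at most $\delta_N$, on average under the ideal law. Also, $F$ is the same function (4.2) of the other variables in both experiments. Summing over the stages, the two joint laws are within $2n\delta_N$.

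In the ideal experiment, each receiver errs with probability at most $n\delta_N$ plus the terminal error probability, by (P2). Hence the real error probabilities are exponentially small.

*Equivocation analysis.* Fix an active $j$ and work in the ideal experiment. Let $O$ consist of $W_k$, the sequences $\bar E_{k,1},\dots,\bar E_{k,n}$ and $\bar D_{j,n}$, and the outputs of the terminal phase. In case (ii) of (P3), add all the $\bar D_{j,i}$ to $O$.

The variable $O$ is independent of $W_j$. It determines all channel outputs of Receiver $k$. It also determines every $F_{0,i}$ and $F_{k,i}$, because these involve only $W_k$ and the sequences $\bar D_k,\bar Y_k$.

Given all the memory sequences, the blocks are independent, and the law of each block depends only on its own pair $(\bar M,\bar M')$. This pair is part of $\bar E_k$. Therefore, for $2\le i\le n$, the conditional law of block $i-1$ given $O$, $W_j$ and blocks $i,\dots,n$ equals its law given $\bar E_{k,i-1}$ in case (i). In case (ii), it equals its law given $(\bar D_{j,i-1},\bar E_{k,i-1})$.

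Consider case (i). By (4.2), $F_{j,i}$ is the sum of $(B_{j,i-1},K_{j,i-1})$ and a function of $W_j$ and block $i$. The later strings $F_{j,i+1},\dots,F_{j,n}$ are functions of $W_j$ and blocks $i,\dots,n$. So (P3) shows that
$$F_{j,i}\ \text{ is $\delta_N$-uniform given }\ (O,W_j,F_{j,i+1},\dots,F_{j,n}).$$
By the triangle inequality, $(F_{j,2},\dots,F_{j,n})$ is $n\delta_N$-uniform given $(O,W_j)$.

In case (ii), the first $Nb_j$ bits of each $F_{j,i}$ are functions of $O$. The same argument applies to the remaining bits, which are masked by $K_{j,i-1}$.

In both cases, the ideal law of $(W_j,O,F)$ is within $n\delta_N$ of a law under which $W_j$ is uniform and independent of $(O,F)$. Let $\mathbf Y_k$ be the whole output of Receiver $k$. In the real experiment, it follows that
$$\big\|P_{W_jW_k\mathbf Y_kF}-P_{W_j}\times P_{W_k\mathbf Y_kF}\big\|\le6n\delta_N.\tag{4.3}$$

*Fixing $F$.* In the real experiment, $F$ is independent of the messages, and each value $F=f$ defines a valid code. The error probabilities and the distances (4.3) are averages over $f$ of the corresponding quantities for these codes. Hence some $f$ makes all of them exponentially small.

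For fixed $n$, the alphabet of $(W_j,W_k,\mathbf Y_k)$ has size $2^{O(N)}$. By continuity of entropy, a distance $\theta$ from the product law gives $I(W_j;W_k,\mathbf Y_k)\le O(N)\theta+h(\theta)$. This tends to zero as $N\to\infty$.

The rates of the code are $(n-1)R_j/(n+n_0)$. Letting $n\to\infty$ completes the proof. ∎

## V. Examples

### A. Dueck-type Example

For $l=0,1,2$, let $\mathbb G_l$ be a finite abelian group, and put $\ell_l=\log|\mathbb G_l|$. The input is $(X_0,X_1,X_2)$, and
$$Y_j=(Y_0,Y_{j1}),\qquad Y_0=X_0+Z_0,\qquad Y_{j1}=X_j+Z_j.$$
The noise $Z=(Z_0,Z_1,Z_2)$ is i.i.d. over time and has an arbitrary joint law. The binary case is the example of [1]. It was introduced in [10], where it was solved without secrecy under a condition on the noise.

**Theorem 4.** For every noise law, $\mathcal C_s^f$ is the set of nonnegative pairs with
$$R_j\le\ell_j-H(Z_j|Z_0,V),\qquad j=1,2,$$
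for some $P(v|z)$ such that
$$I(V;Z_1,Z_2|Z_0)\le\ell_0-H(Z_0).\tag{5.1}$$
It suffices to take $|\mathcal V|\le|\mathbb G_0||\mathbb G_1||\mathbb G_2|+2$.

*Proof.* For achievability, take independent uniform inputs, $Q=X_0$, $U_j=X_j$ and $V_0=(Z_0,V)$. This choice is allowed because $S$ determines $Z$. The outputs are independent of $(Z,V)$. Hence (3.3) holds with
$$b_0=H(Z_0,V),\qquad b_j=H(Z_j|Z_0,V).$$
We have $\Lambda_0=\ell_0+H(V|Z)$, so $b_0\le\Lambda_0$ is exactly (5.1). Moreover, $\Lambda_j=\Lambda_0+\ell_j$, $\Lambda_{12}=\Lambda_0+\ell_1+\ell_2$ and $H(D_j|E_k)=\ell_j$. So (3.2) and (3.4) hold whenever $R_j\le\ell_j-b_j$.

For the converse, put $\Omega^*=(W_1,W_2,\Omega)$ and $V_{(t)}=(\Omega^*,Y_0^N,Z^{t-1})$. This variable determines $X^t$, the past outputs and $Z_{0,t}$. Receiver $k$ sees $Y_0^N$, so secrecy and Fano's inequality give
$$\begin{aligned}NR_j-o(N)&\le I(W_j;Y_{j1}^N|Y_0^N)\\&\le N\ell_j-H(Y_{j1}^N|Y_0^N,\Omega^*)\\&\le N\ell_j-\sum_tH(Z_{j,t}|V_{(t)}).\end{aligned}$$
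The time-$t$ noise triple $Z_{(t)}$ is independent of $(\Omega^*,Z^{t-1})$. Therefore
$$N\ell_0\ge I(Y_0^N;Z^N|\Omega^*)=\sum_tI(V_{(t)};Z_{(t)}).$$
Let $L$ be an independent uniform time index, and put $V=(L,V_{(L)})$. Since $V$ determines $Z_0$, the last inequality is (5.1). The support lemma [20] preserves the law of $Z$ and the three conditional entropies involved, which gives the cardinality bound. The region is then compact, so we may pass to the limit. ∎

This region is a section of the Gray–Wyner region [16] of the sources $(Z_0,Z_1)$ and $(Z_0,Z_2)$.

**Remark 1.** In the binary case, neither rate can exceed 1. For the parameters $p=q=r=0.05$ of [1], we have $H(Z)=3h(0.05)<1$. Taking $V=Z$ shows that $\mathcal C_s^f=[0,1]^2$. The rates up to $1+h(0.05)$ reported in [1] are therefore not achievable.

**Remark 2.** Let $Z_0=0$, and let $Z_1=Z_2$ be a uniform bit. Again $\mathcal C_s^f=[0,1]^2$. Each $Y_{j1}$ is independent of the input, so the sum rate of $\mathcal R_{\rm key}$ is at most the maximum of
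$$I(Q;X_0)+I(U_1;X_0|Q)+I(U_2;X_0|Q)-I(U_1;U_2|Q)\le I(Q,U_1,U_2;X_0)\le1.$$
Theorem 1 achieves twice this value.

### B. A Ternary Example

The input is $(A_1,A_2,X_1,X_2)\in\mathbb Z_3^4$, subject to $A_1\ne A_2$. The outputs are
$$Y_j=(A_j,\ X_j+Z_j),$$
where $Z=(Z_1,Z_2)$ is uniform on the six pairs with $Z_1\ne Z_2$. The optimal scheme forwards the noise without coding, in the spirit of the source-channel matching of Han and Costa [17].

**Theorem 5.** For this channel, $\mathcal C_s^f=[0,\log3]^2$, and Theorem 1 achieves this region. The pair $(\log3,\log3)$ is outside the closed convex hull of $\mathcal R_{\rm hyb}$.

*Proof.* Each $X_j+Z_j$ is uniform and independent of the input, so each receiver's channel has capacity $\log3$.

For achievability, let $M=(A_1,A_2)$ be uniform on the six pairs, and let $M'=Z$. Let $U_j=X_j$ be uniform, independent of each other and of $M$, and take $b_0=b_1=b_2=0$. Since $A_j'=Z_j$, we have $H(D_j|\hat Y_j)=0$. Also $\Lambda_j=H(D_j|E_k)=\log3$ and $\Lambda_{12}=2\log3$. So Theorem 1 gives the whole square.

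Now take a law as in Section II-B, and put
$$\Theta=(Q,U_1,U_2,X),\qquad C=(Q,V_0),\qquad\epsilon_j=I(V_0;S^\circ|Q,U_j,Y_j).$$
By (2.2) and the chain rule,
$$\begin{aligned}R_j&\le I(Q,U_j;Y_j,V_j)-I(V_0,V_j;S^\circ|Y_j)\\&\le I(Q,U_j;Y_j)-\epsilon_j\\&\le\log3-H(A_j|Q,U_j)-\epsilon_j.\end{aligned}\tag{5.2}$$
Thus $\mathcal R_{\rm hyb}$ lies in the square, and it suffices to show that it avoids a neighbourhood of the corner. Suppose that $R_1,R_2\ge\log3-\delta$. Then
$$H(A_j|Q,U_j)+\epsilon_j\le\delta,\qquad j=1,2.\tag{5.3}$$

In (2.3), take the index 1 in both the minimum $\mu$ and the maximum. Use (5.2) and $I(U_2;V_2|C,Y_2)\le I(V_2;S^\circ|Y_2,V_0)$ to obtain
$$\begin{aligned}R_1+R_2&\le\log3+I(U_2;Y_2,V_0|Q)-I(U_1;U_2|Q)\\&=\log3+I(U_2;Y_2|C)-I(U_1;U_2|C)+I(U_2;V_0|Q,U_1).\end{aligned}$$
Put $\gamma=I(\Theta,V_0;Z)$. By (5.3) and the independence of $Z$ and $\Theta$,
$$\begin{aligned}I(U_2;Y_2|C)&\le H(A_2|C)+I(\Theta,V_0;X_2+Z_2)\le H(A_2|C)+\gamma,\\ I(U_1;U_2|C)&\ge I(A_1;A_2|C)-2\delta,\\ I(U_2;V_0|Q,U_1)&\le I(U_2;Y_1|Q,U_1)+\epsilon_1\le H(A_1|Q,U_1)+\epsilon_1\le\delta.\end{aligned}$$
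Since $H(A_2|A_1,C)\le1$, these inequalities give
$$\log3-1\le5\delta+\gamma.\tag{5.4}$$

It remains to show that $\gamma\to0$ as $\delta\to0$, uniformly over all auxiliary alphabets. The Markov chain $V_0\to S^\circ\to X$ gives
$$\delta\ge\epsilon_j\ge I(V_0;Y_k|\Theta,Y_j)=I(\Theta,V_0;Z_k|Z_j).$$
For a law $\nu$ on the six pairs, put $\phi(\nu)=2-H_\nu(Z_1|Z_2)-H_\nu(Z_2|Z_1)\ge0$. If $\nu$ is the conditional law of $Z$ given $(\Theta,V_0)$, then $\mathbb E\phi(\nu)\le2\delta$ and $\gamma=\mathbb E[\log6-H(\nu)]$.

If $\phi(\nu)=0$, any two pairs with the same first or the same second coordinate have equal mass. These pairs form a 6-cycle, so $\nu$ is uniform. By continuity and compactness, for each $\eta>0$ there is $\lambda$ such that $\log6-H(\nu)\le\eta+\lambda\phi(\nu)$ for all $\nu$. Hence $\gamma\le\eta+2\lambda\delta$. With $\eta=1/4$, this contradicts (5.4) for small $\delta$. ∎

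**Remark 3.** The proof used only the first line of (5.2) and (2.3). Both are constraints of the Shayevitz–Wigger region [10, Theorem 3]. That region is therefore also strictly smaller than $\mathcal C^f$ on this channel.

### C. State-dependent Deterministic Example

Let $Y_j=(\Sigma,\xi_j(X,\Sigma))$, where $\xi_j$ is a function and the state $\Sigma$ is drawn afresh at each use, independently of the input and the past. Call the channel *proportional* if there is an input law $P^*$ with the following properties. Under $P^*$, the values $c_j=H(Y_j|\Sigma)$ and $c=H(\tilde Y|\Sigma)$ satisfy $0<c_j<c$. Under every input law,
$$\frac{c_j}{c}\,H(\tilde Y|\Sigma)\le H(Y_j|\Sigma)\le c_j,\qquad j=1,2.\tag{5.5}$$

**Theorem 6.** For a proportional channel, $\mathcal C_s^f$ is the set of nonnegative pairs with
$$\frac{c_kR_j}{c(c-c_k)}+\frac{R_j}{c_j}+\frac{R_k}{c}\le1,\qquad j=1,2.\tag{5.6}$$

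*Proof.* An index $j$ that maximizes $R_j(c-c_j)/c_j$ maximizes both the first term of (5.6) and the sum of the other two. So (5.6) holds if and only if some $a\ge0$ satisfies
$$a+\frac{R_j}{c_j}+\frac{R_k}{c}\le1,\qquad R_j\le(c-c_k)\Big(a+\frac{R_j}{c}\Big),\qquad j=1,2.\tag{5.7}$$

For the converse, apply Theorem 3 and put $a=H(\tilde Y|\Sigma,Q,U_1,U_2)/c$. We suppress terms of order $\delta$. The state is independent of $(Q,U_1,U_2,X)$, so (3.5) gives $H(\tilde Y|\Sigma,Q,U_k)=ca+R_j$. Applying (5.5) to the conditional input laws, we get from (3.6)
$$R_j\le H(Y_j|\Sigma)-H(Y_j|\Sigma,Q,U_j)\le c_j-\frac{c_j}{c}(ca+R_k),$$
$$R_j\le H(\tilde Y|\Sigma,Q,U_k)-H(Y_k|\Sigma,Q,U_k)\le\Big(1-\frac{c_k}{c}\Big)(ca+R_j).$$
These are the inequalities (5.7). Eliminating $a$ and letting $\delta\to0$ gives (5.6).

For achievability, we add a key generation mode to the three modes used in [12]. Let $T\in\{0,1,2,3\}$ have probabilities $\tau_0=a$, $\tau_j=R_j/c$ and $\tau_3=1-a-\tau_1-\tau_2\ge0$. Let $X\sim P^*$ be independent of $T$.

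Put $Q=(T,X)$ if $T=3$, and $Q=T$ otherwise. If $T=j\in\{1,2\}$, put $U_j=X$ and $V_0=Y_k$. In all other cases, $U_j$ and $V_0$ are constant. Then
$$\Lambda_0=H(T)+\tau_3H(X),\quad\Lambda_j=\Lambda_0+\tau_jH(X),\quad\Lambda_{12}=\Lambda_0+(\tau_1+\tau_2)H(X).$$
Choose $b_0=\Lambda_0$ and $b_j=H(D_j|C,Y_j)=\tau_j(H(X)-c)$. Condition (3.2) holds with equality. Next,
$$H(C|Y_j)=\Lambda_0-\tau_3c_j+\tau_j(c-c_j).$$
This is at most $b_0$ by the first inequality of (5.7), so (3.3) holds. Finally, $H(Y_j|D_j,E_k)=a(c-c_k)$ and $H(D_j|E_k)-b_j=\tau_j(c-c_k)$. So (3.4) is the second inequality of (5.7). ∎

Two families satisfy (5.5) with $P^*$ uniform.

- *Erasure channels with arbitrarily correlated erasures, where $\Sigma$ is the erasure pattern.* Both entropies in (5.5) are fixed multiples of $H(X)$. For independent erasures, (5.6) is the region of [7].
- *Finite-field fading channels.* Let $X\in\mathbb F_q^m$, $\Sigma=(\mathbf H_1,\mathbf H_2)$ and $\xi_j=\mathbf H_jX$. Suppose that the stacked matrix always has rank $m$, and that the law of each row space is invariant under $GL_m(\mathbb F_q)$. Then $H(\tilde Y|\Sigma)=H(X)$. A uniform $d$-dimensional subspace is spanned by a uniform $d$-subset of a uniform basis. Han's inequality therefore gives $H(Y_j|\Sigma)\ge(\mathbb E\operatorname{rank}\mathbf H_j/m)H(X)$. The uniform input attains equality and maximizes $H(Y_j|\Sigma)$.

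For instance, let $\mathbf H_1,\mathbf H_2$ be the rows of a uniform invertible $2\times2$ matrix, as in [18]. The secrecy capacity region is
$$3R_1+R_2\le2\log q,\qquad R_1+3R_2\le2\log q.$$
This is an exact counterpart, for every field size, of the two-antenna degrees of freedom region in [8].

### D. Physically Degraded Example

**Theorem 7.** If $P(y_1,y_2|x)=P(y_1|x)P(y_2|y_1)$, then $\mathcal C_s^f$ is the set of nonnegative pairs with
$$R_1\le\min\{I(X;Y_1|U),\ H(Y_1|U,Y_2)\},\qquad R_2\le\min\{I(U;Y_2),\ H(Y_2|Y_1)\}$$
for some $P(u,x)$ with $|\mathcal U|\le|\mathcal X|+2$.

*Proof.* In Theorem 1 take $Q=U$, $U_1=X$, $b_0=H(U|Y_2)$, $b_1=H(X|U,Y_1)$ and $b_2=0$. The two mutual information bounds imply (3.2). Condition (3.3) holds because $H(U|Y_1)\le H(U|Y_2)$. The right side of (3.4) is $H(Y_2|Y_1)$ for $j=2$. For $j=1$, it is
$$H(X,Y_1|U,Y_2)-H(X|U,Y_1,Y_2)=H(Y_1|U,Y_2).$$

For the converse, put $U=(Q,U_2)$ in Theorem 3. Degradedness gives $I(U_1;\tilde Y|U)\le I(X;Y_1|U)$, and (3.6) gives the other three bounds. The support lemma bounds $|\mathcal U|$, and compactness lets $\delta\to0$. ∎

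**Remark 4.** The outer bound stated in [1, Theorem 4] includes $R_2\le I(U_2;Y_2|Q)-I(U_2;Y_1|Q)$ with $(Q,U_2)\to X\to\tilde Y$. This would force $R_2=0$ on every degraded channel, contrary to Theorem 7. For this reason we use Theorem 3 in its place.

### E. Blackwell-type Example

The second example of [1] has $X\in\{0,1,2\}$ and
$$Y_1=\mathbf 1\{X\ge1\}\oplus Z_1,\qquad Y_2=\mathbf 1\{X=2\}\oplus Z_2,$$
with independent Bernoulli($p$) noises. Here $\Gamma_1=\Gamma_2=1-2h(p)$. By Corollary 2, $\mathcal C_s^f=\mathcal C^f$ whenever $h(p)\ge1/2$.

The map $X\mapsto2-X$ exchanges the receivers, up to complementing their outputs. So the convex region $\mathcal C^f$ is symmetric, and its largest sum rate is attained at a pair $(R,R)$. Time division gives $R\ge(1-h(p))/2$, which is at least $1-2h(p)$ when $h(p)\ge1/3$. Hence, for $h(p)\ge1/3$, the secrecy sum capacity equals the feedback sum capacity without secrecy. We do not evaluate the latter.

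## VI. Conclusion

The hybrid region of [1] contains rate pairs that cannot be made secure, and on other channels it misses pairs that can. Theorem 1 replaces it with a bound that charges for the update information and holds under strong secrecy. The new bound is optimal for Dueck-type, proportional and physically degraded channels. We have not bounded the auxiliary alphabets in Theorem 1, and Theorem 2 is a multi-letter statement. Neither gives a computable formula for a general channel.

## Appendix A: Proof of Corollary 1

For $\mathcal R_{\rm key}$, take $b_0=\max_jH(Q|Y_j)$ and $b_j=H(U_j|Q,Y_j)$. Then (3.3) holds, and (3.2) becomes (2.2) and (2.3) with constant $V_0,V_1,V_2$. Moreover,
$$H(D_j|E_k)-b_j=I(U_j;Y_j|Q)-I(U_1;U_2|Q)-I(U_j;Y_k|Q,U_k).$$
So (2.1) implies (3.4).

The bound of [6, Theorem 1] uses laws $P(q,u)P(x|u)P(\tilde y|x)P(v|u,x,\tilde y)P(t|v)$. Put
$$\omega=I(V;X,Y_2|U,Y_1),\quad\omega^*=\max\{I(Q;Y_1),\omega\},\quad\kappa=I(V;Y_1|U,T)-I(V;Y_2|U,T).$$
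Its two rates are
$$I(U;Y_1)-\omega^*+\min\{0,\ \kappa-I(U;T,Y_2|Q)\}\qquad\text{and}\qquad\min\{\kappa,\ I(U;Y_1)-\omega\}.$$

In Theorem 1 take $U_1=U$, $V_0=T$, $V_1=V$ and $R_2=b_2=0$. Let $b_0=\min\{\Lambda_0,H(C|Y_1)\}$ and $b_1=H(D_1|Y_1)-b_0$. Then (3.3) holds, and (3.2) reduces to $R_1\le I(U;Y_1)-\omega$. By the chain rule,
$$H(D_1|E_2)-b_1=\kappa-I(U;T,Y_2|Q)+\min\{I(U;T,Y_1|Q),\ I(U;Y_1)-I(T;X,Y_2|U,Y_1)\}.$$
The first entry of the minimum is at least $I(U;Y_1)-I(Q;Y_1)$, and the second is at least $I(U;Y_1)-\omega$. This covers the first rate.

The second rate does not depend on $Q$, so we may take $Q=U$. If that rate is nonnegative, the displayed expression equals $\kappa$. This covers the second rate. ∎

## Appendix B: Proof of Theorem 3

By Theorem 2, there are strongly secure codes whose rates tend to $(R_1,R_2)$. Let $L$ be an independent uniform time index, and put
$$Q=(L,\tilde Y^{L-1}),\qquad U_j=W_j,\qquad X=X_L,\qquad\tilde Y=\tilde Y_L.$$
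The joint law has the required form because the channel is memoryless. Fano's inequality and the chain rule give
$$NR_j+o(N)=I(W_j;\tilde Y^N|W_k)=NI(U_j;\tilde Y|Q,U_k),$$
$$NR_j-o(N)\le I(W_j;Y_j^N)\le\sum_tI(W_j,\tilde Y^{t-1};Y_{j,t})\le NI(Q,U_j;Y_j).$$
Using secrecy as well,
$$NR_j-o(N)\le I(W_j;Y_j^N|W_k,Y_k^N)\le\sum_tH(Y_{j,t}|W_k,\tilde Y^{t-1},Y_{k,t})=NH(Y_j|Q,U_k,Y_k).$$
A code far enough along the sequence therefore satisfies (3.5) and (3.6). ∎
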